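# The geodesic distance between random matrix ground states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum geometric tensor is a metric, but for the first levels of a chaotic ensemble it has been studied one point at a time. We ask for the distances it defines. Consider the linear family spanned by $k$ independent GUE Hamiltonians of dimension $D$, with $\log^2D\ll k\le D$. We prove that, with probability tending to one, the shortest path of ground states between two given independent members has length of order $(D/k)^{1/6}$, without logarithmic corrections. The distance is thus bounded precisely when the family is dense, $k\asymp D$. For small $k/D$ we also show that the largest gap sustainable along a macroscopic path is of order $(k/D)^{2/3}$.

---

*Introduction:—* The first states above the spectral edge of a random matrix are unusually hard to deform. Altland, van der Heijden, Micklitz, Rozali and Telles de Miranda [1] quantified this through the fidelity susceptibility $g$, for which they found the distribution

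$$P(g)\propto p(g/D^{1/3})\,e^{-D/12g^3},\tag{1}$$

with $p$ a finite sum of powers. Typical values are $g\sim D^{1/3}$, against $g\sim D$ in the bulk [2,3]. They associate this universality class of the first levels with *dense* ensembles, whose number of independent parameters is comparable to $D$, and with two-dimensional gravity.

The susceptibility is a diagonal element of a metric on parameter space. How far apart are two ground states in this metric, and how does the answer change as a family becomes dense?

Earlier work on random matrix state geometry concerns the tensor at a single point [1–5], or its ensemble average [6]. Chatterjee [7] proved that ground states become nearly orthogonal once the parameters move by much more than $D^{-1/6}$. This bounds the distance from below by a constant only. Tomka, Souza, Rosenberg and Polkovnikov [8] proposed geodesics as protocols for ground state preparation and pointed out that additional controls can shorten them. The use of intermediate Hamiltonians to enlarge gaps has been studied numerically [9]. We know of no earlier determination of the geodesic distance in a large random matrix family.

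Here we find its order of magnitude for the Gaussian unitary ensemble (GUE), all the way from a polylogarithmic number of parameters to the dense limit.

*State geometry and geodesic distance:—* Let $H_1,\dots,H_k$ be independent $D\times D$ GUE matrices, with density $\propto e^{-\frac D2\operatorname{tr}H^2}$ and spectral edges $\pm2$. Eigenstates do not depend on the overall energy scale, so we consider

$$H(x)=\sum_{a=1}^k x_aH_a,\qquad x\in S^{k-1}.$$

A curve of unit vectors $\psi(t)$ has Fubini–Study length $\int(\|\dot\psi\|^2-|\langle\psi|\dot\psi\rangle|^2)^{1/2}dt$. For the ground states along a curve $x(t)$ this is $\int(g_{ab}\dot x^a\dot x^b)^{1/2}dt$, with $g_{ab}$ the quantum geometric tensor. Let $d(x,y)$ be the infimum of this length over piecewise smooth curves from $x$ to $y$ along which the ground state is nondegenerate. Curves may depend on the realization.

We work in the limit

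$$D\to\infty,\qquad k/\log^2D\to\infty,\qquad k\le D,\tag{2}$$

and write

$$\ell=(k/D)^{1/6}.$$

The letters $c,C$ denote positive absolute constants, and "w.h.p." means with probability tending to one. Our main result is the following.

**Theorem 1.** *Assume (2). Let $x,y$ be deterministic points at angle $\theta\le\pi/2$, with $\theta D^{1/6}\to\infty$. Then w.h.p.*

$$c\left[1+\theta\,(D/k)^{1/6}\right]\le d(x,y)\le C\left[1+\theta\,(D/k)^{1/6}\right].\tag{3}$$

Linear response suggests a length $\theta D^{1/6}$. The true distance instead stays of order one throughout $D^{-1/6}\ll\theta\lesssim\ell$. It then grows with an effective susceptibility $(D/k)^{1/3}$.

Equation (1) offers an interpretation, which the proof does not use. At $g\sim(D/k)^{1/3}$ its exponent is of order $k$, the entropy available to a path at each step in $k$ dimensions. The scale of large distances is therefore the one set by the essential singularity of $P(g)$.

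The obstruction behind the lower bound holds for all curves at once, and for arbitrary states near the edge. It also limits the gap between the two lowest levels.

**Theorem 2.** *Assume (2) and $\ell\le\ell_0$, a small absolute constant. W.h.p. the following hold for every continuous curve $x(t)$ on $S^{k-1}$ whose endpoints are at Euclidean distance $\delta\ge\sqrt\ell$.*

*(a) Every continuous curve of unit vectors with $\langle\psi(t)|H(x(t))|\psi(t)\rangle\le-2+\ell^4$ has length at least $c\delta/\ell$.*

*(b) At some point of the curve the gap is at most $C\ell^4$.*

*Conversely, for $x,y$ as in Theorem 1, there is w.h.p. a curve from within distance $\ell$ of $x$ to within distance $\ell$ of $y$ on which the gap is everywhere at least $c\ell^4$.*

*Opening a gap:—* We describe the two mechanisms here, and give complete proofs in the appendix and the supplemental material.

Let $x,y$ lie in the plane of the first two coordinates. Given any state $\phi$, displace the parameters by a distance $r$ along $-(\langle\phi|H_a|\phi\rangle)_{a\ge3}$. This adds a GUE matrix of strength $r$, and also an attractive rank one potential $-r\sqrt{k/D}\,|\phi\rangle\langle\phi|$. If $\phi$ lies near the edge, the potential binds a state as long as $r\sqrt{k/D}\gg r^4$. The best choice is $r\sim\ell$, with a gap of order $\ell^4$.

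We then take for $\phi$ a wave packet of energy width $\ell^4$, which changes only over parameter distances of order $\ell$. The true ground state follows it at comparable speed.

*A speed limit at the edge:—* Conversely, a state that is nearly the same at two points a distance $L$ apart pays an energy of order $L^4$. Avoiding this cost has probability at most $e^{-cDL^6}$. A union bound over all pairs of points would lose a logarithm. To remove it we show that these probability bounds multiply along a chain of pairs, although the Hamiltonians involved are almost perfectly correlated.

The energy cost of a whole chain turns out to be controlled by a Bures distance. It is the distance between the Gram matrix of the states and the same matrix dephased by the Gram matrix of the parameters.

*Discussion:—* Adding parameters can only decrease $d$. For two independent members of the family, $\theta=\pi/2$, Theorem 1 therefore implies that $d$ diverges in probability whenever $k/D\to0$. It remains bounded w.h.p. whenever $k/D$ is bounded below. This gives the density criterion of Ref. [1] a geometric meaning for GUE families.

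Three limitations remain. We do not identify the constant in Eq. (3). For $k=O(\log^2D)$ we obtain only the lower bounds inherited from larger $k$. Finally, the proofs use Gaussian matrices, and we make no claim about the JT spectral curve or few-body Hamiltonians.

## Appendix: Chains of near-edge states

By the symmetry $H\to-H$ we work from now on at the *upper* edge, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Schatten norms are denoted by $\|\cdot\|_p$. We start with a variant of Kahane's inequality [10].

**Lemma 1.** *Let $X,Y$ be centered continuous Gaussian processes on a compact set. Suppose that $\mathbb E(X_\alpha-X_{\alpha'})^2\le\mathbb E(Y_\alpha-Y_{\alpha'})^2$ and $\mathbb EY_\alpha^2\ge\mathbb EX_\alpha^2+v$. Then for $a>0$,*

$$\mathbb Ee^{a\max X}\le e^{-a^2v/2}\,\mathbb Ee^{a\max Y}.$$

*Proof.* It suffices to treat finite sets and independent processes. For $\beta>a$, let $f=(\sum_\alpha e^{\beta(\sqrt{1-t}X_\alpha+\sqrt tY_\alpha)})^{a/\beta}$, with Gibbs weights $p_\alpha$. Let $\mathcal K=\operatorname{Cov}Y-\operatorname{Cov}X$. Gaussian integration by parts gives

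$$\partial_t\mathbb Ef=\mathbb Ef\Big[\frac{a^2}2\sum_\alpha p_\alpha\mathcal K_{\alpha\alpha}+\frac{a(\beta-a)}4\sum_{\alpha,\alpha'}p_\alpha p_{\alpha'}(\mathcal K_{\alpha\alpha}+\mathcal K_{\alpha'\alpha'}-2\mathcal K_{\alpha\alpha'})\Big]\ge\frac{a^2v}2\,\mathbb Ef .$$

Integrate over $t$ and let $\beta\to\infty$. ∎

Let $\ell\le1/8$, $L=K\ell$, and let $N$ be even. Fix centers $c_1,\dots,c_N\in S^{k-1}$ at mutual distances at most $1/2$, and two $N\times N$ matrices $J,Q$. A *configuration* consists of unit vectors $x_i\in\mathbb R^k$ and $\psi_i\in\mathbb C^D$ with

$$|x_i-c_i|\le2\ell,\qquad x_i\cdot x_j=J_{ij},\qquad\langle\psi_i|\psi_j\rangle=Q_{ij}.$$

We assume that configurations exist and that $J$ enforces

$$|x_i-x_j|\ge\tfrac14L|i-j|^2.\tag{4}$$

Let $\mathcal E$ be the maximum of $\frac1N\sum_i\langle\psi_i|H(x_i)|\psi_i\rangle$ over configurations.

**Lemma 2.** *There are absolute constants $K_0,c_1>0$ such that, for $K\ge K_0$,*

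$$\mathbb P(\mathcal E\ge2+L^4)\le e^{-c_1K^6Nk}.$$

*If $|Q_{2i-1,2i}|\ge1/2$ for all $i$, the same bound holds for $\mathbb P(\mathcal E\ge2-c_1L^4)$.*

Gaussian comparison at fixed Gram matrix is familiar from coupled spherical spin glasses [11]. A related comparison gives edge bounds for matrix-valued GUE sums [12]. We need it at Tracy–Widom precision, and with the points $x_i$ free to move.

*Proof. Step 1: comparison.* Put $X=\sqrt D\sum_i\langle\psi_i|H(x_i)|\psi_i\rangle$ and $w_j=\sum_i|Q_{ij}|^2\ge1$. Let $S=J\circ Q$ be the entrywise product, which is positive semidefinite with unit diagonal. For two configurations let $P_{ij}=x_i\cdot x_j'\ge1/2$ and $O_{ij}=\langle\psi_i|\psi_j'\rangle$. Then

$$\mathbb EXX'=\sum_{ij}P_{ij}|O_{ij}|^2,\qquad\mathbb EX^2=\operatorname{tr}SQ.$$

Completing the square in $O-Q$ gives, entry by entry,

$$P|O|^2\ge P|Q|^2+2J\operatorname{Re}\bar Q(O-Q)-2(P-J)^2|Q|^2.$$

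With $\delta_j=x_j-x_j'$ we have $|P_{ij}-J_{ij}|\le|\delta_j|$ and

$$2\sum_{ij}(J_{ij}-P_{ij})|Q_{ij}|^2=\sum_{ij}|Q_{ij}|^2\,\delta_i\cdot\delta_j\le\sum_jw_j|\delta_j|^2.$$

Hence $\mathbb E(X-X')^2\le4\operatorname{Re}\operatorname{tr}S(Q-O)+5\sum_jw_j|\delta_j|^2$. The right side equals $\mathbb E(Y-Y')^2$ for

$$Y=2\operatorname{Re}\operatorname{tr}(h^\dagger\Psi S^{1/2})+\sum_j\sqrt{5w_j}\;g_j\cdot(x_j-c_j).$$

Here $\Psi=(\psi_1,\dots,\psi_N)$, $h$ is a standard complex Gaussian $D\times N$ matrix, and the $g_j\in\mathbb R^k$ are standard Gaussian vectors, all independent. Since $\mathbb EY^2\ge2\operatorname{tr}SQ$, Lemma 1 applies with $v=\operatorname{tr}SQ$.

*Step 2: exponential moment.* The singular values $\sigma_j$ of $\Psi S^{1/2}$, and its right singular vectors $e_j$, are those of the fixed matrix $Q^{1/2}S^{1/2}$. Therefore

$$\max Y\le2\sum_j\sigma_j\|he_j\|+2\ell\sum_j\sqrt{5w_j}\,|g_j|,$$

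a sum of independent terms. Use $2t\sqrt D\|he_j\|\le t^2D/p+p\|he_j\|^2$ with $p=1-e^{-t}$. This gives

$$\frac1D\log\mathbb Ee^{2t\sqrt D\|he_j\|}\le\frac{t^2}{1-e^{-t}}+t\le2t+\frac{t^2}2+\frac{t^3}{12}.$$

Gaussian concentration gives $\log\mathbb Ee^{t|g_j|}\le t\sqrt k+t^2/2$.

Take $a=m\sqrt D$ in Lemma 1. Because $\sum_j\sigma_j^2=v$, the quadratic terms coming from $h$ cancel exactly. With $\mathcal B=2N-2\sum_j\sigma_j$ we obtain

$$\frac1D\log\mathbb Ee^{mDN\mathcal E}\le m(2N-\mathcal B)+\frac{m^3}{12}\sum_j\sigma_j^3+C(m\ell^4+m^2\ell^2)\operatorname{tr}Q^2.\tag{5}$$

*Step 3: the Gram matrix.* Define $T$ by $\|Q-S\|_{3/2}=L^2T^{2/3}$. We have $(Q-S)_{ij}=\frac12|x_i-x_j|^2Q_{ij}$. The $p$-norm of any one diagonal of a matrix is at most its Schatten $p$-norm, so Eq. (4) gives

$$\sum_i|Q_{i,i+n}|^{3/2}\le CTn^{-6},\qquad n\ge1.\tag{6}$$

Since $|Q_{ij}|\le1$, summing over diagonals yields

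$$\operatorname{tr}Q^2\le C(N+T),\qquad\|Q\|_3\le N^{1/3}+2\sum_n(CTn^{-6})^{1/3}\le C(N+T)^{1/3}.$$

Entrywise multiplication by $J$ is a unital quantum channel, so $\|S\|_3\le\|Q\|_3$. By Hölder's inequality, $\sum_j\sigma_j^3\le\|Q\|_3^3\le C(N+T)$.

Next, $\mathcal B$ is the squared Bures distance. That is, $\mathcal B=\|F_1-F_2\|_2^2$ for $F_1=Q^{1/2}$ and $F_2=S^{1/2}U$, with a suitable unitary $U$. Write $Q-S=(F_1-F_2)F_1^\dagger+F_2(F_1-F_2)^\dagger$. Hölder's inequality gives $\|Q-S\|_{3/2}^2\le4\mathcal B\|Q\|_3$, and so

$$\mathcal B\ge cL^4\,T^{4/3}(N+T)^{-1/3}.$$

In all cases this implies $\mathcal B+NL^4\ge cL^4(N+T)$. If $|Q_{2i-1,2i}|\ge1/2$, then Eq. (6) gives $T\ge cN$, so that $\mathcal B-c_1NL^4\ge cL^4(N+T)$ for small $c_1$.

By Eq. (5) and Markov's inequality, each of the two probabilities is at most

$$\exp\left(-D(N+T)\left[cmL^4-C(m^3+m\ell^4+m^2\ell^2)\right]\right).$$

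Choose $m$ to be a small multiple of $L^2$, and then $K$ large. The bracket is at least $cL^6$, and $DL^6=K^6k$. ∎

## Supplemental Material

### Edge estimates

We use the following published results for a GUE matrix $M$. Write $\Delta_{\rm e}=D^{-2/3}$.

* **Upper tail** [13]. $\mathbb P(\lambda_1\ge2+u)\le Ce^{-cDu^{3/2}}$ for $0<u\le1$.
* **Counting.** The number of eigenvalues in an interval has mean within $C$ of its semicircle value [14]. It is distributed as a sum of independent Bernoulli variables [15].
* **Edge limit** [16]. The pair $(\lambda_1-2,\lambda_2-2)/\Delta_{\rm e}$ converges in law to a pair of almost surely distinct variables.
* **Decorrelation** [7]. The top eigenvectors of $H(x)$ and $H(y)$ at angle $\theta\le\pi/2$ have mean squared overlap at most $C/(\theta^2D^{1/3})$.
* **Tridiagonal form** [17]. Let $w$ be independent of $M$, with independent complex Gaussian entries of variance $1/D$. In the Lanczos basis started from $w$, the matrix $M$ has diagonal entries $a_j\sim N(0,1/D)$ and off-diagonal entries $b_j$, $j\ge1$. Together with $b_0=\|w\|$ these are independent, and $Db_j^2\sim\mathrm{Gamma}(D-j)$. In particular, $\mathbb Eb_j\ge1-(j+1)/D$.
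* **Chevet's inequality** [18]. For fixed Hermitian $\Gamma$, $\mathbb E\|\Gamma M\Gamma\|\le C\|\Gamma\|\,\|\Gamma\|_2/\sqrt D$.

The trial vector argument of Ref. [13] also gives

$$\mathbb P(\lambda_2\le2-u)\le Ce^{-cD^2u^3},\qquad0<u\le1.\tag{7}$$

To see this, assume $Du^{3/2}$ is large. Take two tent-shaped vectors on $n=\lfloor cDu\rfloor$ sites each, at the start of the tridiagonal chain and separated by one site. Their cross matrix element vanishes. Each Rayleigh quotient has mean at least $2-C/n^2-Cn/D\ge2-u/2$. Each is also a $C/\sqrt{nD}$-Lipschitz function of standard Gaussians. Concentration and the min-max principle give Eq. (7).

Since $k\le D$, a union bound over a net of constant mesh gives the first of the following estimates. A net of mesh $c\ell^4$, Eq. (7) and $k\gg\log D$ then give the second. W.h.p.,

$$\max_x\|H(x)\|\le C,\qquad\min_x\lambda_2(H(x))\ge2-\ell^4.\tag{8}$$

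**Lemma 3.** *Let $M,w$ be as above, and let $X$ be an independent GUE matrix. For $0<s\le1$ put $\nu=Ds^{3/2}$ and $\Gamma=(2+s-M)^{-1}$. With probability at least $1-Ce^{-c\nu}$,*

$$M\le2+\frac s2,\qquad\langle w|\Gamma|w\rangle\ge1-C\sqrt s,\qquad\|\Gamma X\Gamma\|\le Cs^{-5/4},$$

*and for $j=2,3,4$ both $D^{-1}\operatorname{tr}\Gamma^j$ and $\langle w|\Gamma^j|w\rangle$ lie between $cs^{3/2-j}$ and $Cs^{3/2-j}$.*

*Proof.* We may assume $\nu$ is large. The first bound is the upper tail.

By the counting estimate and Chernoff's inequality, at least $c\nu$ eigenvalues lie above $2-s$. At most $C2^{3i/2}\nu$ lie above $2-2^is$, for all $i\ge0$. The same holds when the eigenvalues are weighted by the independent exponential variables $D|w_n|^2$, where $w_n$ are the components of $w$ in the eigenbasis. Summing over dyadic shells proves the claims for $j=2,3,4$.

Chevet's inequality and Gaussian concentration, with Lipschitz constant $\|\Gamma\|^2/\sqrt D$, then bound $\|\Gamma X\Gamma\|$.

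Finally, let $n=\lceil s^{-1/2}\rceil$ and $v_j=(1-j/n)_+$. When $\Gamma>0$, the variational formula for the inverse gives

$$\langle w|\Gamma|w\rangle\ge2\sum_{j\ge0}b_jv_jv_{j+1}-\sum_{j\ge1}(2+s-a_j)v_j^2.$$

The right side has mean at least $1-1/n-sn-Cn^2/D\ge1-C\sqrt s$. Its Lipschitz constant is at most $C\sqrt{n/D}$, so a deviation $\sqrt s$ has probability at most $e^{-c\nu}$. ∎

### Lower bounds

We extract a configuration for Lemma 2 from any curve that is too short. The binary tree construction is adapted from dependent percolation [19].

*Arcs.* Let $L_0=L=K\ell$ and $L_j=q_jL_{j-1}$, with $q_j=10\cdot2^j$. Let $n_*$ be the least integer with $2^{n_*}\ge\log(1/\ell)$. We fix $K$ below. We then take $\ell_0$ so small that $L_{n_*}\le\sqrt\ell\le1/8$ for $\ell\le\ell_0$.

A *$j$-arc* is a piece of the curve $x(t)$, stopped when it first reaches distance $L_j$ from its starting point. A piece whose endpoints are at least $qL_j$ apart contains $q$ nonoverlapping $j$-arcs. They start at the last times at which the distance from its initial point equals $0,L_j,\dots,(q-1)L_j$.

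Call a $j$-arc *cheap* if the length of $\psi(t)$ along it is at most $v_jL_j$, where

$$v_0=\frac1{2L},\qquad v_j=v_{j-1}\Big(1-\frac5{q_j}\Big)\ge\frac1{4L}.$$

Inside a cheap $j$-arc, the six shortest of its $q_j$ subarcs have length at most $v_jL_j/(q_j-5)$, so they are cheap. Two of them start at least $5L_{j-1}$ apart, and hence stay at least $3L_{j-1}$ apart.

Iterating from a cheap $n$-arc produces a binary tree with $2^n$ cheap $0$-arcs as leaves. List their $N=2^{n+1}$ endpoints in order, as $(x_i,\psi_i)$. Then $|\langle\psi_{2i-1}|\psi_{2i}\rangle|\ge\cos\frac12$. Two endpoints that separate inside a $j$-arc have indices differing by at most $2^{j+1}-1$. Consequently $|x_i-x_{i'}|\ge L|i-i'|^2/3$.

*Counting.* Let $n\le n_*$, so that $N\le4\log(1/\ell)\le k$. Label each $j$-arc of the tree by a point within $L_j$ of its start, taken from a fixed maximal $L_j$-separated subset of the sphere. Choose centers $c_i$ within $\ell$ of $x_i$ in the same way.

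Given the label of a $j$-arc, each child has at most $(7q_j)^k$ possible labels. Given the label of a leaf, each of its centers has at most $(7K)^k$ possibilities. The root has at most $e^{CNk}$ labels in each of two cases:

1. If $n=n_*$, there are at most $(3/\ell)^k$.
2. If the root arc starts within $L_{n+1}$ of a prescribed point, there are at most $(7q_{n+1})^k$.

Since $\sum_j2^{-j}\log q_j<\infty$, there are at most $e^{CNk\log K}$ lists of centers in either case.

To discretize the Gram matrices, express the $x_i$ and the $\psi_i$ in orthonormal bases of $N$-dimensional subspaces containing them. Round the coordinate vectors to fixed $\ell^4$-nets of the unit spheres of $\mathbb R^N$ and $\mathbb C^N$. The number of resulting pairs $(J,Q)$ is at most $(3\ell^{-4})^{3N^2}\le e^{CNk}$, because $k\ge\log^2(1/\ell)$.

The rounded vectors form a configuration satisfying Eq. (4) and $|Q_{2i-1,2i}|\ge1/2$. By Eq. (8), rounding changes each energy by at most $C\ell^4$.

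Now fix $K$ large. If all energies along the arc are at least $2-\ell^4$, the rounded configuration has $\mathcal E\ge2-c_1L^4$. By Lemma 2, the total probability of such events is at most

$$\sum_{n\le n_*}\exp\left(-2^{n+1}k\,(c_1K^6-C\log K)\right)\to0.$$

Thus w.h.p. there is no cheap $n$-arc with energies at least $2-\ell^4$, in either case.

*Proof of Theorem 2(a).* The curve contains at least $\delta/(2L_{n_*})$ nonoverlapping $n_*$-arcs, none of them cheap. The length of $\psi$ is therefore at least $\delta/(8L)$.

*Proof of Theorem 2(b).* Suppose $\lambda_1\ge2+2L^4$ along an $n_*$-arc. Build the tree from the first and sixth subarc at each step, with top eigenvectors as the $\psi_i$. After rounding, $\mathcal E\ge2+L^4$. The same union bound excludes this by the first part of Lemma 2. Together with Eq. (8), this gives a point with gap at most $(2K^4+1)\ell^4$.

*Proof of the lower bound in Theorem 1.* By decorrelation the two endpoint states are w.h.p. nearly orthogonal, so $d(x,y)\ge1$. This suffices if $\ell>\ell_0$ or $|x-y|<L$.

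Otherwise, let $n\le n_*$ be maximal with $L_n\le|x-y|$. Every curve from $x$ to $y$ contains at least $|x-y|/(2L_n)$ nonoverlapping $n$-arcs falling under case 1 or 2. Its top eigenvectors satisfy the energy condition by Eq. (8). Hence $d(x,y)\ge|x-y|/(8L)$. ∎

### The short path

By rotation invariance, take $H(x)=A_0$ and $H(y)=A_\theta$, where $A_t=\cos t\,H_1+\sin t\,H_2$. Write $V(u)=\sum_{a\ge3}u_aH_a$. For a unit vector $\phi$ depending only on $H_1,H_2$, define

$$\rho=|\phi\rangle\langle\phi|,\qquad z=(\operatorname{tr}\rho H_a)_{a\ge3},\qquad\omega=z/|z|.$$

We use the members of the family given by

$$H=\cos r\,A_t+\sin r\,V(\omega).$$

For a small constant $\kappa$, set

$$s=\kappa r\ell^3,\qquad0\le r\le r_*=\kappa^{1/3}\ell.$$

Then $r^4\le s$, with equality at $r_*$, where we write $s=s_*$. Also $\nu=Ds^{3/2}\le\kappa^2k$. Until further notice, estimates are made at one point of the path and fail with probability at most $Ce^{-c\nu}$.

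*The wave packet.* Fix a unit vector $\xi$, and put

$$\Gamma_t=(2+s_*-A_t)^{-1},\qquad\phi_t=\Gamma_t^2\xi/\|\Gamma_t^2\xi\|.$$

By unitary invariance, Lemma 3 gives $\langle\xi|\Gamma_t^j|\xi\rangle\asymp s_*^{3/2-j}$ for $j=2,3,4$.

The derivative $B=\partial_tA_t$ is a GUE matrix independent of $A_t$. For $v$ independent of $B$ we have $\mathbb E_B\|\Gamma_t^jBv\|^2=\|v\|^2\operatorname{tr}\Gamma_t^{2j}/D$. Concentration then gives $\|\Gamma_t^jBv\|\le Cs_*^{3/4-j}\|v\|$ for $j=1,2$. Since $\partial_t\Gamma_t^2=\Gamma_tB\Gamma_t^2+\Gamma_t^2B\Gamma_t$, we obtain

$$\langle\phi_t|A_t|\phi_t\rangle\ge2-C_0s_*,\qquad\|\dot\phi_t\|\le Cs_*^{-1/4},\tag{9}$$

with $C_0\ge1$ independent of $\kappa$.

*The stages.* The path is built as follows.

1. With $t=0$ and $\phi$ the top eigenvector of $A_0$, increase $r$ from $0$ to $r_*$.
2. Rotate $\phi$ to $\phi_0$ along a shortest Fubini–Study geodesic, of length at most $\pi/2$.
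3. With $\phi=\phi_t$, increase $t$ from $0$ to $\theta$.

Then reverse stages 2 and 1 at $t=\theta$. In all stages

$$\langle\phi|A_t|\phi\rangle\ge2-C_0s.\tag{10}$$

This follows from Eq. (7) in stage 1 and from Eq. (9) in stage 3. In stage 2 the energy decreases monotonically to that of $\phi_0$.

*The gap.* Let $\zeta\sim N(0,1/D)$ be an independent auxiliary variable. Conditionally on $H_1,H_2,z$, the matrix $W=V(\omega)+(\zeta-|z|)\rho$ is a GUE matrix. Thus

$$H=M+\eta\rho,\qquad M=\cos r\,A_t+\sin r\,W,\qquad\eta=(|z|-\zeta)\sin r,$$

where $M$ is a GUE matrix. Except with probability $Ce^{-ck}$, we have $\frac34\ell^3\le|z|\le\frac54\ell^3$ and $|\zeta|\le\frac14\ell^3$. In particular $\frac14r\ell^3\le\eta\le2r\ell^3$.

Let $M'$ be the compression of $M$ to $\phi^\perp$, let $\Gamma'=(2+s-M')^{-1}$, and let $w=(1-\rho)W\phi$. Given $H_1,H_2,M'$, the vector $w$ is Gaussian in $\phi^\perp$ with variance $1/D$ per component. The eigenvalues of $M'$ interlace those of $M$, so Lemma 3 gives

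$$\langle w|\Gamma'|w\rangle\ge1-C\sqrt s,\qquad\|\Gamma'w\|\le Cs^{-1/4}.\tag{11}$$

In detail, the weights $|w_n|^2$ may be replaced by copies independent of $M$ without changing the law of these quantities. For the lower bound, interlacing loses only the top term of $\langle w|\Gamma|w\rangle$. That term is at most $(\nu/D)(2/s)=2\sqrt s$, except with probability $Ce^{-c\nu}$.

The off-diagonal block of $H$ is $b=\cos r\,(1-\rho)A_t\phi+\sin r\,w$. By Anderson's inequality [20], shifting a centered Gaussian vector cannot increase the probability of a centered ellipsoid. Hence $\langle b|\Gamma'|b\rangle\ge(1-C\sqrt s)\sin^2r$, with the same bound on the failure probability.

Using Eq. (10), $2\cos r+\sin^2r\ge2-r^4/4$ and $r^4\le s$, we find

$$\langle\phi|H|\phi\rangle+\langle b|\Gamma'|b\rangle\ge2+\frac s{4\kappa}-Cs\ge2+s.$$

The last step fixes $\kappa$ as a small absolute constant. The Schur complement of $2+s-H$ is then nonpositive. Together with interlacing, this gives

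$$\lambda_1(H)\ge2+s,\qquad\lambda_2(H)\le\lambda_1(M)\le2+s/2.\tag{12}$$

*The speed.* Let $(\lambda,\psi)$ be the top eigenpair of $H$, and let $\Pi=1-|\psi\rangle\langle\psi|$. The speed of $\psi$ is $\|R\dot H\psi\|$, where $R$ inverts $\lambda-H$ on $\psi^\perp$ and annihilates $\psi$.

Whenever $\lambda>\lambda_1(M)$, put $G=(\lambda-M)^{-1}$. Then $\psi=\eta\langle\phi|\psi\rangle G\phi$. It follows that $(\lambda-H)Gv=v$ for $v\perp\psi$, so $R=\Pi G\Pi$. For any Hermitian $X$,

$$\|RX\psi\|\le\|GX\psi\|+\|G\|\,|\langle\psi|X|\psi\rangle|\le\eta(1+\eta\|G\|)\,\|GXG\|.\tag{13}$$

Under Eq. (12), $G$ equals $(2+s-M)^{-1}$ times a commuting contraction. Lemma 3 therefore yields

$$\|R\|\le2/s,\qquad\|RX\psi\|\le Cs^{-1/4}\tag{14}$$

for any GUE matrix $X$ independent of $M$, *even if $X$ is correlated with $\phi$*.

*Stages 2 and 3.* Here $\dot H=\cos r\,\dot t\,B+\sin r\,V(\dot\omega)$. Since $B$ is independent of $M$, Eq. (14) controls the first term.

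For the second, condition on $H_1,H_2,z,W$, and choose an orthonormal basis $u_j$ of $\omega^\perp$. The $V(u_j)$ are independent GUE matrices with their component along $\rho$ removed. Let $\hat\rho=\dot\rho/\|\dot\rho\|_2$, which is orthogonal to $\rho$, and put $\gamma_j=\operatorname{tr}\hat\rho V(u_j)$. Then

$$V(\dot\omega)=\frac{\|\dot\rho\|_2}{|z|}\sum_j\gamma_jV(u_j)=\frac{\|\dot\rho\|_2\,|\gamma|}{|z|}\Big[X+(|\gamma|-\zeta_1)\hat\rho-\zeta_2\rho\Big].$$

Here $X$ is a GUE matrix independent of $M$. Its components along $\hat\rho$ and $\rho$ are supplied by independent variables $\zeta_1,\zeta_2\sim N(0,1/D)$.

Except with probability $Ce^{-ck}$, each of $|\gamma|,|\zeta_1|,|\zeta_2|$ is at most $2\ell^3$. The speed is thus at most

$$C|\dot t|\,s_*^{-1/4}+Cr_*\|\dot\phi\|\left(s_*^{-1/4}+\ell^3/s_*\right)\le C\left(|\dot t|/\ell+\|\dot\phi\|\right).\tag{15}$$

*Stage 1.* Here $\phi$ and $W$ are fixed, and $\dot H=\dot M+\dot\eta\rho$. The matrix $\dot M$ is a GUE matrix independent of $M$, and $|\dot\eta|\le2\ell^3$.

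Since $\phi$ is an eigenvector of $A_0$, we have $b=\sin r\,w$. Also $\psi\propto\phi+(\lambda-M')^{-1}b$, so Eq. (11) gives $\|\Pi\phi\|\le Crs^{-1/4}$. By Eq. (14), the speed is at most

$$Cs^{-1/4}+C\ell^3s^{-1}\,rs^{-1/4}\le Cs^{-1/4}.\tag{16}$$

*Uniformity along the path.* Put $r_0=\kappa^{-1}k^{-1/10}D^{-1/6}$. For $r\ge r_0$ we have $\nu\ge k^{3/5}\gg\log D$. All the estimates above therefore hold w.h.p. simultaneously on a grid of mesh $D^{-p}$, for any fixed $p$.

At the grid points, $\|\Gamma_t\|$, $1/|z|$ and the inverse gap are at most $D$. While they stay below $2D$ and Eq. (8) holds, they and the speed are Lipschitz along each stage, with constants bounded by a fixed power of $D$. For $p$ large, the bounds on gap and speed thus extend between grid points, up to a factor two.

Integrate Eqs. (15) and (16), using Eq. (9) and $\int_0^{r_*}s^{-1/4}dr=4/3$. The part of the path with $r\ge r_0$ has length at most $C(1+\theta/\ell)$. Stage 3 has gap at least $s_*/4$ and ends within $r_*\le\ell$ of $x$ and $y$. This proves the converse statement in Theorem 2.

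### Leaving the endpoints

It remains to show that the part $r\le r_0$ of stage 1 has length tending to zero in probability. Let $\mu_j$ be the eigenvalues of $M=M_r$ and $u$ its top eigenvector, so that $u=\phi$ at $r=0$. For fixed $\Lambda\ge1$, consider the event

$$\mathcal G_r=\{\mu_1\ge2-\Lambda\Delta_{\rm e},\quad\mu_1-\mu_2\ge\Delta_{\rm e}/\Lambda\}.$$

Since $\dot M$ is independent of $M$, we have $\dot\mu_j\sim N(0,1/D)$. The mean total variation of $\mu_1$ and $\mu_2$ on $[0,r_0]$ is therefore $O(r_0D^{-1/2})=o(\Delta_{\rm e})$. By the edge limit, the probability that $\mathcal G_r$ holds for all $r\le r_0$ tends to one as $D\to\infty$ and then $\Lambda\to\infty$. It suffices to work on this event with $\Lambda$ fixed.

The counting estimate gives, for $\tau>0$,

$$\mathbb E\left[1_{\mathcal G_r}\operatorname{tr}(\mu_1+\tau-M)^{-2}\right]\le C_\Lambda(\tau^{-2}+\Delta_{\rm e}^{-2}).\tag{17}$$

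With $\tau=\Delta_{\rm e}$, first order perturbation theory yields $\mathbb E[1_{\mathcal G_r}\|\dot u\|]\le C_\Lambda D^{1/6}$. The angle between $\phi$ and $u$ is therefore at most

$$\alpha(r)=\int_0^r1_{\mathcal G_{r'}}\|\dot u\|\,dr',\qquad\mathbb E\alpha(r)\le C_\Lambda rD^{1/6}.$$

In particular, $\alpha(r_0)\le\pi/4$ w.h.p.

The variational principle gives

$$\mu_1+\eta\cos^2\alpha\le\lambda\le\mu_1+\eta|\langle\phi|\psi\rangle|^2.$$

Hence $\|\Pi\phi\|\le\alpha$, and $\lambda\ge\mu_1+\tau$ with $\tau=r\ell^3/8$. By interlacing, $\lambda$ is simple. With $\Gamma=(\mu_1+\tau-M)^{-1}$, Eq. (13) bounds the speed by

$$C\tau\|\Gamma\dot M\Gamma\|+C\alpha(r)/r.$$

By Chevet's inequality and Eq. (17), the mean of this expression on $\mathcal G_r$ is at most $C_\Lambda[D^{1/6}+1/(r\sqrt k)]$. Its integral over $[1/D,r_0]$ is at most $C_\Lambda(k^{-1/10}+k^{-1/2}\log D)$, which tends to zero by Eq. (2).

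On $[0,1/D]$, the gap of $H$ is at least $\Delta_{\rm e}/\Lambda-C/D$, and $\|\dot H\|\le C$. This interval contributes $O(\Lambda D^{-1/3})$.

The whole path thus has length at most $C(1+\theta/\ell)$ w.h.p., which completes the proof of Theorem 1. ∎
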